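\documentclass[10pt,final,conference,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\XWS}{\mathrm{XWS}}

\title{Lower Bounds for Derivation of Non-Shannon-Type Information Inequalities by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2008, Xu, Wang and Sun derived an infinite sequence of 4-variable information inequalities by projecting cones defined by Shannon-type inequalities and the equalities of the copy lemma.
This work determines how large such a derivation has to be.
For the $s$-th inequality, the least number of auxiliary variables is $\Theta(s)$, the least number of rounds of projection with a fixed number of variables is $\Theta(s)$, and the least number of copy steps of unrestricted size is $\log_2 s+O(1)$.
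One explicit family of polymatroids gives all three lower bounds.
If a tuple may be copied as one variable and all symmetry equalities of the constructed distribution are added, the least number of auxiliary variables drops to $\log_2 s+O(1)$.
\end{abstract}

\section{Introduction}
\label{sec_intr}

Write $N=\{1,\dots,n\}$.
A discrete random vector $\xi=(\xi_i)_{i\in N}$ of finite entropy has the entropy function $H_\xi:A\mapsto H(\xi_A)$, a point of $\mathbb{R}^{\mathcal{P}(N)}$.
These points form the region $\bH_N^{\mathrm{ent}}$.
It lies in the cone $\bH_N$ of polymatroids, that is, of nondecreasing submodular functions vanishing at $\emptyset$.

For a set function $h$, with unions written by juxtaposition, put
\[(A,B|K)=h(AK)+h(BK)-h(ABK)-h(K).\]
We write $a,b,c,d$ for the indices $1,2,3,4$, and use
\begin{gather*}
\Box=-(a,b)+(a,b|c)+(a,b|d)+(c,d),\\
\phi(Z)=(a,b|Z),\qquad \delta(Z)=(a,Z|b)+(b,Z|a).
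\end{gather*}
Thus $\Box$ is the Ingleton expression.
Logarithms are to base $2$.

Zhang and Yeung \cite{ZY98} showed that $cl(\bH_4^{\mathrm{ent}})\neq\bH_4$.
Mat\'u\v{s} \cite{Mat07} showed that this closure is not polyhedral, and Takahashi recently showed that it is not semialgebraic; see Csirmaz's account \cite{Csi26}.
The inequalities behind these results come from adding auxiliary random variables by the copy lemma.

Building on \cite{DFZ06}, Xu, Wang and Sun \cite{XWS08} formulated this technique as the projection of a polyhedral cone.
They proposed two ways to improve the resulting outer bound: adding more variables, and repeating the projection with the inequalities already found.
The second way led them to an infinite sequence of inequalities of the form
\begin{equation}
\label{eq:form}
\phi(c)+\alpha\,\Box+\beta\,\delta(c)+\gamma\,\delta(d)\geq0 .
\end{equation}
With $S_\pm=(2\pm\sqrt2)^s$, its $s$-th member, which we call $\XWS_s$, has the coefficients
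\begin{gather*}
\alpha_s=2^{s-1}-1,\qquad \beta_s=\tfrac14(S_++S_-)-2^{s-1},\\
\gamma_s=\tfrac{\sqrt2-1}{4}S_+-\tfrac{\sqrt2+1}{4}S_--\alpha_s .
\end{gather*}
Dougherty, Freiling and Zeger \cite{DFZ11} lowered $\beta_s$ and $\gamma_s$ to $O(s2^s)$, and larger families appeared in \cite{Csi14,CC25}.

Much less is known about the size of a derivation.
Exhaustive searches cover three auxiliary variables, and four in part \cite{DFZ11}.
The distributions in \cite{Csi26} imply that no fixed number of variables yields the whole sequence.
Together with a determinant estimate they give a lower bound of about $\log s$ variables (Section~\ref{sec_sym}).
We know of no better earlier bound.

This work shows that, whichever copy steps are chosen and however large $\beta$ and $\gamma$ are, $\alpha$ grows at most exponentially with the number of variables or rounds.
For large $s$, the cheapest derivations of $\XWS_s$ from Shannon-type inequalities and copy equalities use
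\begin{itemize}
\item between $s/3-O(\log s)$ and $1.45\,s$ auxiliary variables;
\item $\Theta(s)$ rounds, if the number of variables is fixed;
\item between $\log s-3$ and $\lceil\log s\rceil$ copy steps, if the steps may have any size.
\end{itemize}
In particular, a single projection that yields $\XWS_s$ must start from a space of dimension $2^{\Omega(s)}$, although the coefficients of $\XWS_s$ have only $O(s)$ bits.

Xu, Wang and Sun also asked about other kinds of additional constraints.
We show that symmetry equalities, together with copies of tuples, reduce the number of auxiliary variables to $\log s+O(1)$, and that this is optimal.
Hence the linear lower bound cannot come from the determinant estimate, which applies equally to both kinds of derivation.

\section{Copy Schemes and Their Projections}
\label{sec_sch}

In this section, we specify the derivations to which the bounds apply.

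Suppose the present variables are indexed by $J$.
A \emph{copy step} is given by a set $I\subseteq J$, a nonempty set $R$ of new indices, and a set $X_y\subseteq J$ for each $y\in R$.
Let $\xi'_J$ and $\xi_J$ be independent and identically distributed given $\xi_I$, and adjoin the variables $\xi_y=\xi'_{X_y}$, $y\in R$.
We call $y$ a copy of $X_y$ over $I$.
With $X_S=\bigcup_{y\in S}X_y$, the enlarged entropy function satisfies the \emph{copy equalities}
\begin{gather}
h(K\cup S\cup X_T)=h(K\cup T\cup X_S),\label{eq:e1}\\
(R,\,J\setminus I\,|\,I)=0,\label{eq:e2}
\end{gather}
for all $K\subseteq I$ and $S,T\subseteq R$.

A step is \emph{simple} if it adds one copy of one variable.
Only simple steps, with $T=\emptyset$ in (\ref{eq:e1}), occur in \cite{XWS08}.
Copies of tuples are used in \cite{DFZ11}, and the equalities with $S,T\neq\emptyset$ are used, for instance, in \cite{Cha26}.
Our lower bounds allow all of them.

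\begin{defi}
Let $M=\{1,\dots,m\}$.
A \emph{scheme} is a sequence of copy steps leading from $M$ to $N$.
It has $n-m$ auxiliary variables.
Let $C_N$ be the set of solutions of its copy equalities, and $\pi$ the projection onto $\mathbb{R}^{\mathcal{P}(M)}$.
The scheme \emph{derives} every inequality that holds on $\pi(\bH_N\cap C_N)$.
Unless stated otherwise, $m=4$.
\end{defi}

A \emph{substitution} is a list $S_1,\dots,S_m$ of subsets of $N$.
It turns $h\in\bH_N$ into the polymatroid $A\mapsto h(\bigcup_{i\in A}S_i)$ on $M$.
For $O\subseteq\bH_M$, let $O_N$ consist of those $h\in\bH_N$ that every substitution turns into a point of $O$.

\begin{defi}
For fixed $n>m\geq4$, one \emph{round} maps $O$ to
\[\sigma(O)=\bigcap\pi(O_N\cap C_N),\]
where the intersection is over all schemes from $M$ to $N$.
\end{defi}

Every $\sigma^k(\bH_M)$ is an outer bound of $cl(\bH_M^{\mathrm{ent}})$.
We shall use that submodularity on $n$ elements follows from the elemental inequalities $(i,j|K)\geq0$ \cite{Yeu97}, of which there are at most $n^22^{n-3}$.

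\section{Theoretical Background}
\label{sec_thm}

In this section, we construct polymatroids that violate (\ref{eq:form}) and extend through many copy steps.

\subsection{The Polymatroids $h_\Lambda$}

For a subspace $V\subseteq\mathbb{F}_2^\Omega$ and $A\subseteq\Omega$, let $V|_A$ be its projection onto $\mathbb{F}_2^A$.
The rank function $r_V(A)=\dim V|_A$ is an integer-valued polymatroid.
Consider four subspaces of $\mathbb{F}_2^{\{a,b,c,d\}}$:
\begin{gather*}
V_1=\langle1111\rangle,\quad V_2=\langle1110\rangle,\quad V_3=\langle1101\rangle,\\
V_4=\langle1000,0100\rangle .
\end{gather*}
Let $\rho$ be the sum of their rank functions.
The table lists $\rho$ and defines a second function $g_0$, with $g_0(\emptyset)=0$.
\[
\begin{array}{l|cc}
A & \rho(A) & g_0(A)\\ \hline
a,\ b & 4 & 0\\
c,\ d & 2 & 1\\
ab & 5 & 1\\
ac,\ ad,\ bc,\ bd & 4 & 1\\
cd & 3 & 2\\
acd,\ bcd & 4 & 2\\
abc,\ abd,\ abcd & 5 & 2
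\end{array}
\]
Put $h_\Lambda=g_0+\Lambda\rho$.
Direct evaluation at $h_\Lambda$ gives
\begin{equation}
\label{eq:val}
\Box=-1,\qquad\delta(c)=\delta(d)=0,\qquad\phi(c)=\Lambda-1 .
\end{equation}
So $h_\Lambda$ satisfies (\ref{eq:form}) if and only if $\alpha+1\leq\Lambda$.

The function $g_0$ is not submodular.
We extend it through the copy steps so that it violates a Shannon-type inequality only when some extension of the four subspaces has slack in that inequality.
We then show that such slack can be supplied at a cost exponential in the number of steps.

\subsection{Copy Trees}

To treat schemes and rounds together, we arrange the steps in a tree.

\begin{defi}
A \emph{copy tree} is a finite rooted tree with a finite set $\Omega_v$ at each node $v$.
The root carries $\{a,b,c,d\}$.
Each child $w$ of $v$ has a \emph{base} $B\subseteq\Omega_v$, and $\Omega_w$ consists of $\Omega_v$ and one new twin of each element of $\Omega_v\setminus B$.
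The involution of $\Omega_w$ that exchanges twins and fixes $B$ pointwise is denoted by $\theta$.
\end{defi}

A family $f=(f_v)$ of nondecreasing functions $f_v:\mathcal{P}(\Omega_v)\to\mathbb{R}$ with $f_v(\emptyset)=0$ is \emph{consistent} if, for each child $w$ of each node $v$,
\begin{enumerate}
\item[(T1)] $f_w(A)=f_v(A)$ for $A\subseteq\Omega_v$;
\item[(T2)] $f_w(\theta A)=f_w(A)$ for $A\subseteq\Omega_w$;
\item[(T3)] $f_w(A\cup\theta A')=f_v(A)+f_v(A')-f_v(B)$ for all $A,A'\subseteq\Omega_v$ containing $B$.
\end{enumerate}
Nonnegative combinations of consistent families are consistent.

A \emph{test} is a triple $(v,A,A')$ with $A,A'\subseteq\Omega_v$.
The \emph{slack} of $f$ in this test is
\[f_v(A)+f_v(A')-f_v(A\cup A')-f_v(A\cap A').\]
The family \emph{passes} the test if the slack is nonnegative.

\subsection{Two Kinds of Consistent Families}

Let $w$ be a child of $v$ with base $B$.
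Call subspaces $V,V'\subseteq\mathbb{F}_2^{\Omega_v}$ \emph{compatible} if $V|_B=V'|_B$, and in that case put
\[V*V'=\{x\in\mathbb{F}_2^{\Omega_w}: x|_{\Omega_v}\in V,\ (x\circ\theta)|_{\Omega_v}\in V'\}.\]
Note that $\theta$ carries $V*V'$ to $V'*V$.
Assign the class $\{V_1,\dots,V_4\}$ to the root.
If $v$ has the class $\cV_v$, let $\cV_w$ consist of all $V*V'$ with compatible $V,V'\in\cV_v$.

\begin{lem}
\label{lem_glue}
Let $V,V'$ be compatible, and let $A,A'\subseteq\Omega_v$ contain $B$.
Then $(V*V')|_{\Omega_v}=V$.
Moreover, the space $(V*V')|_{A\cup\theta A'}$ and the pair $(V|_A,V'|_{A'})$ determine each other, and
\[r_{V*V'}(A\cup\theta A')=r_V(A)+r_{V'}(A')-r_V(B).\]
\end{lem}

\begin{proof}
Take vectors of $V|_A$ and $V'|_{A'}$ that agree on $B$.
Any lifts to $V$ and $V'$ also agree on $B$, so they combine to a vector of $V*V'$.
Thus $(V*V')|_{A\cup\theta A'}$ is the space of all such agreeing pairs.
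Since $V|_B=V'|_B$, this space projects onto both $V|_A$ and $V'|_{A'}$ and has the stated dimension.
The case $A=\Omega_v$ gives the first claim.
\end{proof}

A single member of $\cV_v$ need not satisfy (T2).
The next lemma places it in a small consistent sum.

\begin{lem}
\label{lem_sum}
Let $v$ have depth $j$, and let $V\in\cV_v$.
There is a consistent family $f$ such that each $f_u$ is a sum of $2^j$ rank functions of members of $\cV_u$, and $r_V$ is one of the summands of $f_v$.
\end{lem}

\begin{proof}
Let $v_0,\dots,v_j=v$ be the path from the root.
Put $L_j=(V)$.
Given a list $L_i$ of members of $\cV_{v_i}$, write each entry as $W*W'$ with $W,W'\in\cV_{v_{i-1}}$, and let $L_{i-1}$ list all these factors, with repetitions.
Then $L_0$ has $2^j$ entries.

We now give every node a list of length $2^j$, starting with $L_0$ at the root.
If a node has the list $(W_q)_q$, a child receives $(W_q*W_{\tau(q)})_q$, where $\tau$ is an involution of the positions that pairs only compatible entries.
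For a child off the path, $\tau$ is the identity.
For the child $v_i$, assume inductively that the entries of $L_{i-1}$ occur at distinct positions of the list at $v_{i-1}$.
Let $\tau$ exchange the two factors of each entry of $L_i$ and fix all other positions.
Then the entries of $L_i$ occur at distinct positions of the list at $v_i$.

Let $f_u$ be the sum of the rank functions in the list at $u$.
Lemma~\ref{lem_glue} gives (T1) and, since $\tau$ is a permutation, (T3).
Since $\tau$ is an involution, $\theta$ permutes the list at the child, which gives (T2).
\end{proof}

The second family measures the entropy of a random list of subspaces, rather than that of vectors drawn from them.
The list at the root is a subspace version of the Ruzsa--Szemer\'edi distributions of \cite{Csi26}, which rest on \cite{RS78}.
We use Behrend's theorem \cite{Beh46} in the following form: for odd primes $p\to\infty$, there are sets $E\subset\mathbb{Z}_p$ with $|E|=p^{1-o(1)}$ in which $x+y=2z$ implies $x=y=z$.

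\begin{lem}
\label{lem_g}
Every copy tree of depth at most $k$ has a consistent family $g$ such that:
\begin{enumerate}
\item its function at the root is $g_0$;
\item all its values lie in $[0,2^{k+1}]$;
\item it passes each test $(v,A,A')$ in which $r_V$ has slack zero for all $V\in\cV_v$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $p$ and $E$.
We define at every node a random list $\bV_v=(V^j)_{j\in\mathbb{Z}_p}$ of members of $\cV_v$.
Projections and the operation $*$ are applied to lists entry by entry.

Draw $j_0\in\mathbb{Z}_p$ and $z\in E$ uniformly and independently, and put
\[U=j_0+z-E,\qquad U'=j_0-z+E .\]
An equation $j_0+z-x=j_0-z+y$ with $x,y\in E$ means $x+y=2z$.
Hence $U\cap U'=\{j_0\}$.
At the root, let
\[
V^j=\begin{cases}
V_1, & j\notin U\cup U',\\
V_2, & j\in U'\setminus U,\\
V_3, & j\in U\setminus U',\\
V_4, & j=j_0 .
\end{cases}
\]
For a child $w$ of $v$ with base $B$, let $\bV'_v$ and $\bV_v$ be independent and identically distributed given $\bV_v|_B$.
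Corresponding entries are then compatible, and we put $\bV_w=\bV_v*\bV'_v$.
Define
\[g^{p}_v(A)=H(\bV_v|_A)/\log p .\]

These functions are nondecreasing and vanish at $\emptyset$.
Lemma~\ref{lem_glue} gives (T1), and exchangeability of $\bV_v$ and $\bV'_v$ gives (T2).
For $A,A'\supseteq B$, the same lemma and conditional independence give
\begin{align*}
H(\bV_w|_{A\cup\theta A'})&=H(\bV_v|_A,\bV'_v|_{A'})\\
&=H(\bV_v|_A)+H(\bV_v|_{A'})-H(\bV_v|_B),
\end{align*}
which is (T3).
The root list has entropy at most $2\log p$, and $H(\bV_w)\leq2H(\bV_v)$.
So $g^p$ has property 2).

For property 3), let $V\in\cV_v$.
The space $V|_{A\cup A'}$ is contained in
\[\{x\in\mathbb{F}_2^{A\cup A'}:x|_A\in V|_A,\ x|_{A'}\in V|_{A'}\},\]
which has dimension $r_V(A)+r_V(A')-r_V(A\cap A')$.
If the slack is zero, the two spaces coincide.
When this holds throughout $\cV_v$, the list $\bV_v|_{A\cup A'}$ is a function of the pair $(\bV_v|_A,\bV_v|_{A'})$.
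Since $\bV_v|_{A\cap A'}$ is a function of each member of this pair, $g^p$ passes the test.

Finally, consider the projections of the root list.
Those onto $a$ and onto $b$ are constant.
The projection onto $ab$ is equivalent to $j_0$.
Those onto $c$, $ac$ and $bc$ are each equivalent to $U$, and hence to $j_0+z$, because a nonempty proper subset of $\mathbb{Z}_p$ has $p$ distinct translates.
Likewise, those onto $d$, $ad$ and $bd$ are equivalent to $j_0-z$.
These seven projections have entropy $\log p$.
Every other nonempty set contains two of the sets $ab$, $c$, $d$.
Its projection is therefore equivalent to $(j_0,z)$ and has entropy $(2-o(1))\log p$.

Thus the root function of $g^p$ tends to $g_0$.
The tree is finite and the values are bounded, so a subsequence of $g^p$ converges.
Its limit is consistent and has all three properties.
\end{proof}

\begin{pro}
\label{pro_tree}
Let a copy tree of depth at most $k$ be given, together with at most $P$ tests.
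For every $\Lambda\geq2^{2k+1}P$, some consistent family passes all these tests and equals $h_\Lambda$ at the root.
\end{pro}

\begin{proof}
Start with the family $g$ of Lemma~\ref{lem_g}.
By monotonicity and property 2), its slack in any test is at least $-2^{k+1}$.

Suppose it fails a given test at a node $v$.
By property 3), some $r_V$ with $V\in\cV_v$ has nonzero slack there, hence slack at least $1$.
The family that Lemma~\ref{lem_sum} provides for $V$ has slack at least $1$ in this test and passes every other test.
Add $2^{k+1}$ times this family to $g$.
After doing so for each failed test, we have a consistent family that passes all the given tests.

Its root function is $g_0+\sum_{i=1}^4\lambda_ir_{V_i}$, where $\lambda_i\geq0$ and $\sum_i\lambda_i\leq2^{k+1}2^kP\leq\Lambda$.
For each $i$, add $\Lambda-\lambda_i$ times the family that Lemma~\ref{lem_sum} provides for $V_i$ at the root.
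No slack decreases, and the root function becomes $h_\Lambda$.
\end{proof}

\section{Lower Bounds for the Projection Method}
\label{sec_low}

In this section, we apply Proposition~\ref{pro_tree} to both ways of improving an outer bound.

\subsection{Number of Random Variables and Copy Steps}

\begin{thm}
\label{thm_var}
Let a scheme have $k$ steps and $n$ variables in all, and put $\nu=\min\{n,2^{k+2}\}$.
Then
\[h_\Lambda\in\pi(\bH_N\cap C_N)\quad\text{for all }\Lambda\geq\nu^22^{\nu+2k-2}.\]
Hence, if the scheme derives (\ref{eq:form}) with any $\beta$ and $\gamma$, then $\alpha+1\leq\nu^22^{\nu+2k-2}$.
If it derives $\XWS_s$ with $\ell=n-4$ auxiliary variables, then
\[s\leq3\ell+3+2\log(\ell+4)\quad\text{and}\quad k>\log s-3 .\]
\end{thm}

\begin{proof}
We represent the scheme by a copy tree that is a path of length $k$.
Each variable $i$ is assigned a set $\omega(i)$ of elements, and $\omega(S)=\bigcup_{i\in S}\omega(i)$.
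At the root, $\omega(i)=\{i\}$.
For a step $(I,R,(X_y))$ performed at the node $v$, create a child with base $B=\omega(I)$, and put $\omega(y)=\theta\,\omega(X_y)$ for $y\in R$.

Given a consistent family $f$, define $h(S)=f_u(\omega(S))$, where $u$ is the last node.
By (T1), this value can be computed at any node of the path whose set contains $\omega(S)$.
In particular, $\pi(h)$ is the root function.

We check the copy equalities of a step.
Its involution $\theta$ maps $\omega(K\cup S\cup X_T)$ to $\omega(K\cup T\cup X_S)$, so (T2) gives (\ref{eq:e1}).
Property (T3), with $A=\omega(J)$ and $A'=\omega(I\cup X_R)$, gives
\[h(J\cup R)=h(J)+h(I\cup X_R)-h(I).\]
Since $h(I\cup X_R)=h(I\cup R)$ by (\ref{eq:e1}), this is (\ref{eq:e2}).
So $h\in C_N$.

The function $h$ is nondecreasing.
It satisfies $(i,j|K)\geq0$ if $f$ passes the test $(u,\omega(iK),\omega(jK))$, because the intersection of these two sets contains $\omega(K)$.
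Thus at most $n^22^{n-3}$ tests ensure $h\in\bH_N$.
Alternatively, it suffices that $f_u$ be submodular, and $|\Omega_u|\leq2^{k+2}$.
So at most $\nu^22^{\nu-3}$ tests suffice, and Proposition~\ref{pro_tree} gives the first claim.
The second follows from (\ref{eq:val}).

For $\XWS_s$ we obtain $s\leq\nu+2k-1+2\log\nu$.
Using $\nu\leq\ell+4$ and $k\leq\ell$ gives the bound in terms of $\ell$.
Using $\nu\leq2^{k+2}$ gives $s\leq2^{k+2}+4k+3<2^{k+3}$.
\end{proof}

\subsection{Number of Rounds}

We regard $h_\Lambda$ as a function on $M$ by setting $h_\Lambda(A)=h_\Lambda(A\cap\{a,b,c,d\})$.

\begin{thm}
\label{thm_round}
For fixed $n>m\geq4$ there is a constant $\kappa>1$ such that $h_\Lambda\in\sigma^k(\bH_M)$ for all $k\geq1$ and $\Lambda\geq\kappa^k$.
Hence $\XWS_s$ holds on $\sigma^k(\bH_M)$ only if $k\geq(s-1)/\log\kappa$.
\end{thm}

\begin{proof}
Let $q$ be $2^{mn}$ times the number of schemes from $M$ to $N$.
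A \emph{position} is a node $v$ with an assignment $\omega:M\to\mathcal{P}(\Omega_v)$.
The only position of level $0$ is the root, with $\omega(i)=\{i\}$ for $i\leq4$ and $\omega(i)=\emptyset$ otherwise.

At each position of level $j<k$, attach one path for every scheme, as in the proof of Theorem~\ref{thm_var}.
This extends $\omega$ to $N$.
At the end of each such path, every substitution $S_1,\dots,S_m$ defines a position of level $j+1$, with the assignment $i\mapsto\omega(S_i)$.

The resulting copy tree has depth at most $(n-m)k$ and contains at most $q^k$ attached paths.
For each of these paths take the at most $n^22^{n-3}$ tests that make its function on $N$ a polymatroid.
With $\kappa=4^{n-m}q\,n^22^{n-2}$ and $\Lambda\geq\kappa^k$, Proposition~\ref{pro_tree} gives a consistent family $f$ that passes all the tests and has root function $h_\Lambda$.

We claim that at a position of level $j$, the function $A\mapsto f_v(\omega(A))$ on $M$ lies in $\sigma^{k-j}(\bH_M)$.
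For $j=k$ it arises from a polymatroid by substitution, so it lies in $\bH_M$.
For $j<k$ and any scheme, the corresponding path gives an extension in $\bH_N\cap C_N$.
By downward induction, every substitution turns this extension into a point of $\sigma^{k-j-1}(\bH_M)$.
This proves the claim.
The case $j=0$ and (\ref{eq:val}) give the theorem.
\end{proof}

\section{Matching Derivations}
\label{sec_up}

In this section, we show that the bounds on variables and rounds are tight up to a constant factor, and the bound on steps up to an additive constant.

Put $e_t=-\Box-t\,(\delta(c)+\delta(d))$, and denote by $Q(\alpha,t)$ the inequality
\[\phi(c)\geq\alpha\,e_t .\]
The ratios $\beta_s/\alpha_s$ and $\gamma_s/\alpha_s$ grow like $(1+1/\sqrt2)^s$, and $\phi,\delta\geq0$ on polymatroids.
So, for large $s$, $Q(\alpha,t)$ implies $\XWS_s$ whenever $\alpha\geq\alpha_s$ and $t\leq2s$.

The following lemma is the usual step in proofs of such sequences \cite{Mat07,DFZ11,Csi14}.
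A subscript $Z$ means that every term is conditioned on $Z$.

\begin{lem}
\label{lem_step}
If a polymatroid satisfies $(Z,cd|ab)=0$, then
\begin{gather}
\Box_Z\leq\Box+\delta(Z),\label{eq:s1}\\
\phi(Z)\geq-\Box-\delta(Z)+\phi(Zc)+\phi(Zd),\label{eq:s2}\\
\delta(Zx)-\delta(Z)=\delta_Z(x)\leq\delta(x),\quad x\in\{c,d\}.\label{eq:s3}
\end{gather}
\end{lem}

\begin{proof}
The function $\iota(A)=(Z,A)$ is nondecreasing, and
\begin{align*}
\Box-\Box_Z={}&\iota(ab)+\iota(ac)+\iota(ad)+\iota(bc)+\iota(bd)\\
&-\iota(a)-\iota(b)-\iota(cd)-\iota(abc)-\iota(abd).
\end{align*}
By hypothesis, $\iota(abcd)=\iota(ab)$, so each of the last three values is at most $\iota(ab)$.
The right side is therefore at least $\iota(a)+\iota(b)-2\iota(ab)=-\delta(Z)$.
This proves (\ref{eq:s1}), and (\ref{eq:s2}) follows from $(c,d|Z)\geq0$.
The equality in (\ref{eq:s3}) is the chain rule.
The inequality follows from $(a,x|bZ)\leq(aZ,x|b)=(a,x|b)$ and the same with $a,b$ exchanged.
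\end{proof}

Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.
Parts 2) and 3) below follow the arguments of \cite{DFZ11} and \cite{Csi14}, and are included for completeness.

\begin{thm}
\label{thm_up}
\leavevmode
\begin{enumerate}
\item A scheme of $\ell$ simple steps derives $Q(F_{\ell+2}-1,\ell)$.
\item For $n>m\geq4$, $Q(2^k-1,k)$ holds on $\sigma^k(\bH_M)$.
\item A scheme of $\lceil\log s\rceil$ steps derives $Q(2^{s-1}-1,s)$.
\end{enumerate}
Consequently, for large $s$, $\XWS_s$ can be derived with at most $1.45\,s$ auxiliary variables, or in $s-1$ rounds, or in $\lceil\log s\rceil$ steps.
\end{thm}

\begin{proof}
1) Let $x_j=c$ for odd $j$ and $x_j=d$ for even $j$.
For $j\leq\ell$, let $y_j$ be a copy of $x_j$ over $\{a,b,y_1,\dots,y_{j-1}\}$.
By (\ref{eq:e2}) and the chain rule, $(Z,cd|ab)=0$ for every set $Z$ of auxiliary variables.
For $Z\subseteq\{y_1,\dots,y_{j-1}\}$, equality (\ref{eq:e1}) gives
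\[\phi(Zy_j)=\phi(Zx_j),\qquad\delta(Zy_j)=\delta(Zx_j).\]
By (\ref{eq:s3}), every set $Z$ of auxiliary variables thus has $\delta(Z)\leq\ell(\delta(c)+\delta(d))$.

Put $T_j=0$ for $j>\ell$, and $T_j=1+T_{j+1}+T_{j+2}$ for $j\leq\ell$.
We show by downward induction that $\phi(Z)\geq T_je_\ell$ if the last element of $Z$ is $y_j$.
Since $\{x_{j+1},x_{j+2}\}=\{c,d\}$, (\ref{eq:s2}) gives
\[\phi(Z)\geq e_\ell+\phi(Zx_{j+1})+\phi(Zx_{j+2}).\]
For $j<i\leq\ell$ we have $\phi(Zx_i)=\phi(Zy_i)\geq T_ie_\ell$, and for $i>\ell$ we have $\phi(Zx_i)\geq0$.
This completes the induction.
Finally, $\phi(c)=\phi(y_1)$ and $T_1=F_{\ell+2}-1$.

2) Suppose $Q(\alpha,t)$ holds on $O$, where $\alpha,t\geq0$.
Take a scheme whose first step adds a copy $y$ of $c$ over $ab$, and let $h\in O_N\cap C_N$.
Apply $Q(\alpha,t)$ to substitutions that begin with $(ay,by,cy,dy)$ and with $(ay,by,dy,cy)$.
This conditions all terms on $y$, the two extra terms $h(y)$ in $\Box$ cancelling.
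By (\ref{eq:s1}), (\ref{eq:s3}) and $\delta(y)=\delta(c)$, both $\phi(yc)$ and $\phi(yd)$ are at least $\alpha e_{t+1}$.
Then (\ref{eq:s2}) gives $\phi(c)=\phi(y)\geq(2\alpha+1)e_{t+1}$.
So $Q(2\alpha+1,t+1)$ holds on $\sigma(O)$.
Start from $Q(0,0)$ on $\bH_M$.

3) In each step, copy all variables other than $a,b$ jointly over $ab$, with one new variable for each.
We obtain at least $s$ pairs $c_jd_j$, where $c_1d_1=cd$.
By (\ref{eq:e1}), the restriction to each $abc_jd_j$ is the same as that to $abcd$.
By (\ref{eq:e1}) and (\ref{eq:e2}), the pairs are mutually independent given $ab$.
If $Z$ contains one element from each of the first $j<s$ pairs, Lemma~\ref{lem_step} gives $\delta(Z)\leq s(\delta(c)+\delta(d))$ and
\[\phi(Z)\geq e_s+\phi(Zc_{j+1})+\phi(Zd_{j+1}).\]
Summing over the $2^{s-1}-1$ such sets that contain $c_1$ proves the claim.

For the last statement, use $F_{\ell+2}\geq\bigl(\frac{1+\sqrt5}{2}\bigr)^\ell$ and $1/\log\frac{1+\sqrt5}{2}<1.45$.
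\end{proof}

The points $h_\Lambda$ also limit the speed at which the outer bounds can approach the entropy region.
Following \cite{XWS08}, let $\bH_{4\downarrow N}^{\mathrm{outer}}$ be the intersection of $\pi(\bH_N\cap C_N)$ over all schemes with $n$ variables.

\begin{cor}
The cone $\bH_{4\downarrow N}^{\mathrm{outer}}$ contains a point with $h(abcd)=1$ at distance $\Omega(n^{-3}8^{-n})$ from $cl(\bH_4^{\mathrm{ent}})$.
For fixed $n$, the cone $\sigma^k(\bH_4)$ contains such a point at distance at least $2^{-O(k)}$.
\end{cor}

\begin{proof}
For $\Lambda\geq2$, choose $j$ with $2\Lambda\leq2^j<4\Lambda$.
By Theorem~\ref{thm_up}, the functional $\phi(c)/(2^j-1)-e_j$ is nonnegative on $cl(\bH_4^{\mathrm{ent}})$.
Its coefficients are $O(j)$, and by (\ref{eq:val}) its value at $h_\Lambda$ is at most $-1/2$.
So $h_\Lambda/(5\Lambda+2)$ is at distance $\Omega(1/(\Lambda\log\Lambda))$ from that cone.
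Take $\Lambda=n^22^{3n-10}$ in Theorem~\ref{thm_var} and $\Lambda=\kappa^k$ in Theorem~\ref{thm_round}.
\end{proof}

\section{Projection Using Symmetry Equalities}
\label{sec_sym}

The equalities (\ref{eq:e1}) exchange a copy with its source only in the presence of variables that already exist.
The constructed distribution may keep this symmetry when later variables are present too.
The use of symmetries in copy lemma programs is discussed in \cite{GR19,Csi25,CC25}.
Here we show that it can save exponentially many variables.

A \emph{symmetry equality} of a scheme is an equality $h(A)=h(A')$ that the constructed entropy function satisfies for every initial distribution.
Let $C_N^*\subseteq C_N$ be the set of points that satisfy all of them.

For the lower bound we use the following result \cite[Theorem~8]{Csi26}:
there are distributions of four variables with $\Box<0$ for which $(\delta(c)+\delta(d))/|\Box|$ is arbitrarily small.

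\begin{thm}
\label{thm_sym}
\leavevmode
\begin{enumerate}
\item For every $s\geq2$ there is a scheme with $\lceil\log s\rceil+2$ auxiliary variables, some of them copies of tuples, such that $Q(2^{s-1}-1,s)$ holds on $\pi(\bH_N\cap C_N^*)$.
For large $s$, so does $\XWS_s$.
\item For every scheme, if (\ref{eq:form}) holds on $\pi(\bH_N\cap C_N^*)$, then $\alpha\leq2^{2^n-2}$.
In particular, $\XWS_s$ needs more than $\log s-4$ auxiliary variables.
\end{enumerate}
\end{thm}

\begin{proof}
1) All copies are taken over $ab$, one in each step.
Let $c'$ be a copy of $c$ and $d'$ a copy of $d$.
For $0\leq i<\lceil\log s\rceil$, let the single variable $y_i$ be a copy of the tuple $\{c',d',y_0,\dots,y_{i-1}\}$.

In the constructed distribution, the auxiliary variables and the pair $cd$ are mutually independent given $ab$.
By induction, $y_i$ consists of $2^i$ samples of $c$ and $2^i$ samples of $d$, all independent given $ab$.
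Let $Z$ consist of auxiliary variables and at most one of $c,d$.
For $K\subseteq\{a,b\}$, the entropy of $ZK$ then depends only on $K$ and on the numbers of samples of $c$ and of $d$ in $Z$.

We use the variables $y_i$ as a binary counter.
For $0\leq j<s$, let $Z_j$ contain $y_i$ exactly when the $i$-th binary digit of $j$ is $1$.
It holds $j$ samples of each kind.
On $C_N^*$, the functions $\phi$ and $\delta$ therefore agree on the sets related by $\sim$ below:
\begin{gather*}
Z_jc\sim Z_jc',\qquad Z_jd\sim Z_jd'\qquad(j\leq s-1),\\
Z_jc'd\sim Z_jd'c\sim Z_{j+1}\qquad(j\leq s-2).
\end{gather*}

Let $h\in\bH_N\cap C_N^*$.
By (\ref{eq:e2}) and the chain rule, Lemma~\ref{lem_step} applies to every set of auxiliary variables.
By (\ref{eq:s3}) and induction on $j$, we have $\delta(Z_j)\leq j(\delta(c)+\delta(d))$, and both $\delta(Z_jc')$ and $\delta(Z_jd')$ are at most $(j+1)(\delta(c)+\delta(d))$.

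We may assume $e_s>0$, as otherwise the claim is trivial.
For $j\leq s-2$, inequality (\ref{eq:s2}) applied to $Z_jc'$ and $Z_jd'$ gives
\[\phi(Z_jc')\geq\phi(Z_{j+1}),\qquad\phi(Z_jd')\geq\phi(Z_{j+1}).\]
Applied to $Z_j$, it then gives $\phi(Z_j)\geq e_s+2\phi(Z_{j+1})$.
It also gives $\phi(Z_{s-1})\geq e_s$.
Hence
\[\phi(c)=\phi(Z_0c')\geq\phi(Z_1)\geq(2^{s-1}-1)\,e_s .\]

2) Let $G$ be the face of $\bH_N\cap C_N^*$ on which $\delta(c)=\delta(d)=0$.
Suppose $\Box\geq0$ on $G$.
By Farkas Lemma, $\Box+\lambda(\delta(c)+\delta(d))\geq0$ on $\bH_N\cap C_N^*$ for some $\lambda\geq0$.
This would hold for all distributions of four variables, contrary to the result quoted above.
As $G$ is a pointed polyhedral cone, some extreme ray of $G$ therefore has $\Box<0$.

Omit the coordinate $\emptyset$.
Then $G\subseteq\mathbb{R}^{2^n-1}$ is defined by the elemental Shannon-type inequalities, the copy and symmetry equalities, and the vanishing of the four terms of $\delta(c)+\delta(d)$.
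Each of these rows has at most four nonzero entries, all equal to $\pm1$, and so has Euclidean norm at most $2$.
By Cramer's rule, the extreme ray contains an integer vector $h$ whose entries are, up to sign, minors of order $2^n-2$.
By Hadamard's inequality, they are at most $2^{2^n-2}$.
At this vector $\Box\leq-1$, so (\ref{eq:form}) gives
\[\alpha\leq\phi(c)\leq h(a)\leq2^{2^n-2}.\]
For $\alpha=2^{s-1}-1$ this forces $s<2^n$.
\end{proof}

Without the symmetry equalities, Theorem~\ref{thm_var} shows that the scheme of part 1), and every other scheme of its size, reaches only $\alpha=O(s^3\log^2s)$.

\section{Discussion and Future Work}
\label{sec_dis}

With $\ell$ auxiliary variables, the largest coefficient $\alpha$ obtainable in (\ref{eq:form}) is $2^{\Theta(\ell)}$ from the copy equalities, and $2^{\Theta(2^\ell)}$ once symmetry equalities are added.
The difference can be traced to Lemma~\ref{lem_sum}.
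There, one exchange per step restores all the required equalities.
The counter of Section~\ref{sec_sym} needs earlier exchanges to remain valid after later steps.

The base of the single exponential is not determined.
Theorems~\ref{thm_var} and~\ref{thm_up} place it between $(1+\sqrt5)/2$ and $8$, and it would be interesting to know whether the Fibonacci scheme is optimal.
We also do not know whether symmetry equalities give a similar saving when only simple steps are allowed.

Finally, each $h_\Lambda$ is excluded after $O(\log\Lambda)$ variables or rounds.
These points thus bound the rate of convergence of the two procedures of \cite{XWS08}, but do not decide whether their limits equal $cl(\bH_4^{\mathrm{ent}})$.
Other parts of the boundary may be approached more slowly.

\end{document}
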